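# Bounded Loss and Feasible Prices with One Separation Call per Bounded-Size Trade

Claude

*Autonomous unpublished manuscript*

The constraint-generation market maker of Dudík, Lahaie and Pennock has bounded loss however rarely it searches for violated constraints, but its prices may violate them. Feasibility can be restored by a projection, at a cost of about $d$ separation calls per trade in dimension $d$. We show that one call suffices. We assume $m$ fixed securities with payoffs in $[0,1]$, orders of at most $S$ shares, known equality constraints, one known feasible price vector, and a standard constraint qualification. For any cost function and any $q\ge1$, our deterministic market maker makes at most $q$ calls per trade and posts only feasible prices. Its loss exceeds the earlier worst-case bound by $O\big((Sd/q)\log(2mq/\rho)\big)$, independently of the number of trades. Here $\rho$ is a volume ratio, which is at least $d^{-2}$ for binary securities whose linear identities are all known. In general, the additional term is optimal up to the logarithm.

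Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Prediction market, market maker, constraint generation, separation oracle, inscribed ellipsoid

## 1. INTRODUCTION

Suppose an election market prices "Democrats win PA" at 0.7, "Democrats win OH" at 0.6, and "Democrats win both" at 0.2. A trader who sells the first two securities and buys the third earns at least ten cents without knowing anything about the election. The prices violate a linear inequality that every probability distribution satisfies. A large market can have exponentially many such inequalities, and finding a violated one may require an expensive combinatorial search. How many searches must a market maker run per trade?

Existing designs give two answers. The first is to optimize over the constraints after every trade [Abernethy et al. 2011; Dudík et al. 2014]. Cutting-plane methods do this with about $d$ calls to a separation oracle, up to a logarithmic factor, where $d$ is the dimension of the price space [Vaidya 1996; Lee et al. 2015]. Kroer et al. [2016] compute a similar projection by a sequence of integer programs.

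The second answer, due to Dudík et al. [2012], is to search as much or as little as time allows. Their main theorem shows that this never worsens the loss bound $D(\boldsymbol\phi(\omega)\|\boldsymbol\theta^0)$ of the underlying cost function. It does not guarantee that the prices shown to traders satisfy the constraints. More recent designs exploit geometric or low-order structure in the securities [Hossain et al. 2024; Rana et al. 2026; Moshrefi et al. 2026], rather than treating general constraints.

We obtain bounded loss and feasible prices together, with any number $q\ge1$ of calls per trade. We assume that orders have at most $S$ shares, that the equality constraints and one feasible price vector are known, and that a constraint qualification holds. Our contributions are as follows.

- For any cost function, we give a market maker that posts only feasible prices and whose loss is at most $D(\boldsymbol\phi(\omega)\|\boldsymbol\theta^0)+\tilde O(Sd/q)$ over an unlimited number of trades (Thm. 3.5). If the search is heuristic, "feasible" means that it found no violation.
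- In the conjunction market of Dudík et al., with $m$ securities listed in advance, uniform initial state, and orders no larger than the liquidity parameter, $O(\epsilon^{-1}\log(m/\epsilon))$ calls per trade keep the loss within a factor $1+\epsilon$ of their bound. The remaining computation takes polynomial time (Sec. 4).
- Any market maker that posts feasible prices and is as liquid as independent markets with parameter $B$ can be made to lose $\Omega(Sm/q)$, provided $S\le Bm/4$ and $q\le m/16$ (Thm. 5.1).

The closest results on oracle use come from online convex optimization. Garber and Kretzu [2022] and Mhammedi [2022] obtain regret of order $\sqrt T$ with few calls per round, but with a polynomial dependence on the ratio $\kappa$ of the outer and inner radii of the feasible set. The best bound we know whose leading term avoids this dependence is $\tilde O(\sqrt{dT}+\kappa d)$, with $\tilde O(1)$ separation calls per round [Mhammedi 2024]. Our argument gives $O(\sqrt T+d\log(2d\kappa))$ with one call per round, although it needs more arithmetic between calls (Cor. 3.6).

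The difficulty is that a slightly violated constraint yields almost no arbitrage profit, so many calls can pass with little progress. We add to the market maker's potential the log-volumes of ellipsoids inscribed in the known constraints. A constraint that excludes the center of one of these ellipsoids then lowers the potential by a definite amount, however small the violation. This gain pays for trading at an older feasible price. Ellipsoids at a sequence of scales make the loss independent of the number of trades.

Several ingredients are borrowed. The volume inequality underlies the method of inscribed ellipsoids [Tarasov et al. 1988; Khachiyan 1990]. Volume potentials at several scales appear in contextual search [Liu et al. 2021; Gollapudi et al. 2021]. Garber and Kretzu [2022] charge separation calls to the potential that also bounds regret. What is new here is the market maker that combines these ideas, and its loss analysis.

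## 2. PRELIMINARIES

### 2.1. Cost-based market making

There are $m$ securities, with payoffs $\boldsymbol\phi:\Omega\to[0,1]^m$ on an outcome set $\Omega$. Let $\mathcal M$ be the convex hull of the payoff vectors. A *cost function* is a differentiable convex function $C:\mathbb R^m\to\mathbb R$, with prices $\boldsymbol p=\nabla C$. In state $\boldsymbol\theta$, a bundle $\boldsymbol\delta$ costs

$$C(\boldsymbol\theta+\boldsymbol\delta)-C(\boldsymbol\theta)=\boldsymbol p(\boldsymbol\theta)\cdot\boldsymbol\delta+\sigma(\boldsymbol\theta,\boldsymbol\delta).$$

We call $\sigma(\boldsymbol\theta,\boldsymbol\delta)\ge0$ the *slippage*. The market maker's *loss* is its payout to traders minus their payments.

Let $R$ be the convex conjugate of $C$. Then

$$\boldsymbol\theta\cdot\boldsymbol\mu-R(\boldsymbol\mu)\le C(\boldsymbol\theta). \tag{1}$$

Equality holds exactly when $\boldsymbol\mu=\boldsymbol p(\boldsymbol\theta)$, or equivalently $\boldsymbol\theta\in\partial R(\boldsymbol\mu)$ [Rockafellar 1970, Thm. 23.5]. The gap in Eq. (1) is the mixed Bregman divergence $D(\boldsymbol\mu\|\boldsymbol\theta)$.

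### 2.2. Linear constraints

Consider constraints $\mathbf a_k\cdot\boldsymbol\mu\ge b_k$, $k\in\mathcal K$, that hold on $\mathcal M$. Dudík et al. [2012] collect them as $\mathbf A^\top\boldsymbol\mu\ge\mathbf b$ and price trades using $\tilde C(\boldsymbol\theta,\boldsymbol\eta)=C(\boldsymbol\theta+\mathbf A\boldsymbol\eta)-\mathbf b\cdot\boldsymbol\eta$. The vector $\boldsymbol\eta\ge\mathbf 0$ starts at zero. After trade $t$, it may be changed in any way that lowers $\tilde C$ by some $\Delta^t\ge0$.

THEOREM 2.1 (THM. 3.1 OF DUDÍK ET AL. [2012]). *Started in state $\boldsymbol\theta^0$, this market maker loses at most $D(\boldsymbol\phi(\omega)\|\boldsymbol\theta^0)-\sum_t\Delta^t$ in outcome $\omega$.*

### 2.3. Constraint generators

Our market maker initially knows a compact convex set $\mathcal P^1$ with $\mathcal M\subseteq\mathcal P^1\subseteq[0,1]^m$. The set of *feasible* prices is

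$$\tilde{\mathcal M}=\{\boldsymbol\mu\in\mathcal P^1:\ \mathbf a_k\cdot\boldsymbol\mu\ge b_k\text{ for all }k\in\mathcal K\},$$

where $\mathcal K$ may be infinite. A *generator* receives a point of $\mathcal P^1$ and either *accepts* it or *rejects* it by returning a violated constraint from $\mathcal K$. It is a *separation oracle* if it accepts only feasible points. Our loss bound holds for every generator.

We make three assumptions.

- **(A1)** Each order satisfies $\|\boldsymbol\delta\|_1\le S$. Larger orders must be split.
- **(A2)** The sets $\tilde{\mathcal M}$ and $\mathcal P^1$ have the same dimension $d\ge1$, and a point $\boldsymbol\pi^0\in\tilde{\mathcal M}$ is known.
- **(A3)** The relative interiors of $\tilde{\mathcal M}$ and $\operatorname{dom}R$ intersect.

The first part of (A2) says that the equality constraints are known. Sec. 4 verifies (A2) and (A3) for the conjunction market. As in Thm. 2.1, $\boldsymbol p(\boldsymbol\theta^0)$ need not be feasible.

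All ellipsoids and volumes are $d$-dimensional, within the affine hull of $\mathcal P^1$. Let $E^*$ be a largest ellipsoid in $\tilde{\mathcal M}$, and define

$$\rho=(\operatorname{vol}E^*/\operatorname{vol}\mathcal P^1)^{1/d}\in(0,1].$$

The protocol does not use $E^*$ or $\rho$.

## 3. MARKET MAKING WITH INSCRIBED ELLIPSOIDS

The market maker keeps two price vectors. The *internal price* $\boldsymbol\mu$ responds to every trade and satisfies the constraints found so far. The *posted price* $\boldsymbol\pi$ changes only when the generator accepts a point. We first construct the potential, then give the protocol and bound its loss.

### 3.1. A volume inequality

The following is a midpoint form of the inequality behind the method of inscribed ellipsoids [Tarasov et al. 1988; Khachiyan 1990]. We include a proof because we need to control the center.

LEMMA 3.1. *Let $E_0,E_1$ be ellipsoids with centers $\mathbf c_0,\mathbf c_1$. Their convex hull contains an ellipsoid $E$ with center $(\mathbf c_0+\mathbf c_1)/2$ and*

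$$(\operatorname{vol}E)^2\ge\operatorname{vol}E_0\cdot\operatorname{vol}E_1.$$

*If $\mathbf c_0\notin E_1$, the right-hand side can be multiplied by $9/8$.*

PROOF. Choose affine coordinates so that $E_0=-\mathbf w+\mathbb B$ and $E_1=\mathbf w+M\mathbb B$, where $\mathbb B$ is the unit ball and $M$ is symmetric positive definite.

The hull contains $\frac12(I+M)\mathbb B$. For this ellipsoid, the ratio of the two sides is $\prod_i(1+x_i)^2/(4x_i)$, where the $x_i$ are the eigenvalues of $M$. Every factor is at least 1, and a factor with $x_i\le1/2$ is at least $9/8$.

It remains to treat $M\succeq I/2$ and $\mathbf c_0\notin E_1$. Let $h$ be the support function of the hull evaluated at $\mathbf v$. Then $h+\mathbf v\cdot\mathbf w\ge\|\mathbf v\|_2$ and $h-\mathbf v\cdot\mathbf w\ge\|M\mathbf v\|_2$. Thus $h\ge0$ and

$$h^2\ge(\mathbf v\cdot\mathbf w)^2+\|\mathbf v\|_2\|M\mathbf v\|_2\ge\mathbf v^\top(M+\mathbf w\mathbf w^\top)\mathbf v.$$

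So the hull contains $(M+\mathbf w\mathbf w^\top)^{1/2}\mathbb B$. Since $\mathbf c_0\notin E_1$ gives $\|M^{-1}\mathbf w\|_2>1/2$, the ratio for this ellipsoid is

$$\frac{\det(M+\mathbf w\mathbf w^\top)}{\det M}=1+\mathbf w^\top M^{-1}\mathbf w\ge1+\tfrac12\|M^{-1}\mathbf w\|_2^2\ge\tfrac98.\qquad\square$$

### 3.2. The potential

Fix the number $q$ of calls allowed per trade, and set

$$s=S/q,\qquad \varepsilon_j=\frac{16^{-j}}{128mq}\quad(j=0,1,\dots).$$

Let $\mathcal P$ be a closed convex set with $\tilde{\mathcal M}\subseteq\mathcal P\subseteq\mathcal P^1$, and let $\boldsymbol\mu\in\mathcal P$. An ellipsoid is *$j$-admissible* for $(\mathcal P,\boldsymbol\mu)$ if it lies in $\mathcal P$ and its center is within $\ell_\infty$ distance $\varepsilon_j$ of $\boldsymbol\mu$. Let $v_j(\mathcal P,\boldsymbol\mu)$ be the maximum of $\ln(\operatorname{vol}E/\operatorname{vol}\mathcal P^1)$ over these ellipsoids. Define

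$$G(\mathcal P,\boldsymbol\mu)=-\frac sm\|\boldsymbol\mu\|_2^2+25s\sum_{j\ge0}2^{-j}v_j(\mathcal P,\boldsymbol\mu). \tag{2}$$

LEMMA 3.2. *The function $G(\mathcal P,\cdot)$ is concave on $\mathcal P$, and*

$$0\ge G(\mathcal P,\boldsymbol\mu)\ge-\Gamma_0,\qquad \Gamma_0=s+50sd\ln(2048mq/\rho). \tag{3}$$

*For every $\boldsymbol\theta$, the function $\boldsymbol\theta\cdot\boldsymbol\mu-R(\boldsymbol\mu)+G(\mathcal P,\boldsymbol\mu)$ has a maximizer $\boldsymbol\mu^*\in\mathcal P$. Moreover, $\boldsymbol\mu^*=\boldsymbol p(\boldsymbol\theta+\mathbf u)$ for some supergradient $\mathbf u$ of $G(\mathcal P,\cdot)$ at $\boldsymbol\mu^*$.*

PROOF. The ellipsoid $(1-\varepsilon_j)\boldsymbol\mu+\varepsilon_jE^*$ is $j$-admissible, because $\mathcal P$ has $\ell_\infty$ diameter at most 1. Hence $d\ln(\varepsilon_j\rho)\le v_j\le0$. The series therefore converges uniformly, and Eq. (3) follows from $\sum_j2^{-j}=\sum_jj2^{-j}=2$.

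The possibly degenerate ellipsoids in $\mathcal P$ form a compact set, and admissibility is a closed condition. So each $v_j$ is attained and is upper semicontinuous in $\boldsymbol\mu$. It is midpoint concave by Lemma 3.1, and hence concave. Thus $G(\mathcal P,\cdot)$ is concave and upper semicontinuous, and $\boldsymbol\mu^*$ exists by compactness.

By (A2) and (A3), the relative interiors of $\mathcal P$ and $\operatorname{dom}R$ intersect. The subdifferential of $R-G(\mathcal P,\cdot)$ is then the sum of the two subdifferentials [Rockafellar 1970, Thm. 23.8]. Optimality gives a supergradient $\mathbf u$ with $\boldsymbol\theta+\mathbf u\in\partial R(\boldsymbol\mu^*)$. □

### 3.3. The protocol

The protocol runs in rounds. Each round has one call to the generator and at most one trade. The offset $\mathbf u^t$ takes the place of $\mathbf A\boldsymbol\eta$.

---

**ALGORITHM 1: Cost-based Market Making with Feasible Prices**

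**Input:** cost function $C$, state $\boldsymbol\theta^0$, set $\mathcal P^1$, price $\boldsymbol\pi^0$, generator, parameters $S,q$

**Protocol:** set the credit $K=0$. For $t=1,\dots,T$, where $T$ is not known in advance:

1. Find $\mathbf u^t$ such that $\boldsymbol\mu^t=\boldsymbol p(\boldsymbol\theta^{t-1}+\mathbf u^t)\in\mathcal P^t$ and, for all $\boldsymbol\nu\in\mathcal P^t$,
$$G(\mathcal P^t,\boldsymbol\nu)\le G(\mathcal P^t,\boldsymbol\mu^t)+\mathbf u^t\cdot(\boldsymbol\nu-\boldsymbol\mu^t)+\frac{s}{4t^2}. \tag{4}$$
2. Let $\lambda_t=\max\{\|\boldsymbol\mu^t-\boldsymbol\pi^{t-1}\|_\infty,\,1/t\}$. Choose $j_t\ge0$ with $4^{-j_t-1}<\lambda_t\le4^{-j_t}$.
3. Find a $j_t$-admissible ellipsoid $E^t$ for $(\mathcal P^t,\boldsymbol\mu^t)$ with at least $0.99$ times the maximum volume. Call the generator on its center $\mathbf c^t$.
4. If it accepts, set $\boldsymbol\pi^t=\mathbf c^t$ and $\mathcal P^{t+1}=\mathcal P^t$. If it rejects, set $\boldsymbol\pi^t=\boldsymbol\pi^{t-1}$, add the returned constraint to $\mathcal P^t$ to form $\mathcal P^{t+1}$, and add $2s\sqrt{\lambda_t}$ to $K$.
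5. If it accepted or $K\ge S\lambda_t$, reset $K=0$ and sell the next requested bundle $\boldsymbol\delta^t$ for
$$\boldsymbol\pi^t\cdot\boldsymbol\delta^t+\sigma(\boldsymbol\theta^{t-1}+\mathbf u^t,\boldsymbol\delta^t). \tag{5}$$
Otherwise set $\boldsymbol\delta^t=\mathbf 0$.
6. Set $\boldsymbol\theta^t=\boldsymbol\theta^{t-1}+\boldsymbol\delta^t$.

When $\omega$ is revealed, pay out $(\boldsymbol\theta^T-\boldsymbol\theta^0)\cdot\boldsymbol\phi(\omega)$.

---

Step 1 is possible by Lemma 3.2. Steps 1–4 do not depend on the next order, and Eq. (5) only requires evaluating $C$. Quoting thus remains separate from constraint generation.

The choice of $j_t$ gives

$$2^{-j_t}\ge\sqrt{\lambda_t},\qquad \varepsilon_{j_t}\le\frac{\lambda_t^2}{8mq}. \tag{6}$$

LEMMA 3.3. *Algorithm 1 makes at most $q$ calls per trade.*

PROOF. Suppose that the first $q$ rounds after a trade, or after the start, contain no trade. Then all of them reject. Number them $i=1,\dots,q$, and let $x_i$ be the value of $K/S$ after round $i$, with $x_0=0$. Since $x_i<\lambda_i\le1$,

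$$x_i-x_{i-1}=\frac2q\sqrt{\lambda_i}>\frac1q\left(\sqrt{x_i}+\sqrt{x_{i-1}}\right).$$

Hence $\sqrt{x_i}-\sqrt{x_{i-1}}>1/q$ for each $i$. This gives $x_q>1$, a contradiction. □

### 3.4. Market maker's loss

Define

$$F^t(\boldsymbol\nu)=\boldsymbol\theta^{t-1}\cdot\boldsymbol\nu-R(\boldsymbol\nu)+G(\mathcal P^t,\boldsymbol\nu),\qquad V_t=C(\boldsymbol\theta^t+\mathbf u^t)-C(\boldsymbol\theta^{t-1}+\mathbf u^t).$$

The amount $V_t$ is what the trader would pay at the internal price. Let $g_t=\frac52s\sqrt{\lambda_t}$ if round $t$ rejects, and $g_t=0$ otherwise. The next lemma shows that a rejection earns $g_t$, regardless of the trade that follows it.

LEMMA 3.4. *For every $\boldsymbol\nu\in\mathcal P^{t+1}$,*

$$F^{t+1}(\boldsymbol\nu)\le F^t(\boldsymbol\mu^t)+V_t+\frac{s}{2t^2}-\frac{s}{2m}\|\boldsymbol\nu-\boldsymbol\mu^t\|_2^2-g_t. \tag{7}$$

PROOF. Let $\bar{\boldsymbol\mu}=(\boldsymbol\mu^t+\boldsymbol\nu)/2\in\mathcal P^t$. Apply Lemma 3.1 to largest $j$-admissible ellipsoids for $(\mathcal P^t,\boldsymbol\mu^t)$ and $(\mathcal P^{t+1},\boldsymbol\nu)$. The resulting ellipsoid is $j$-admissible for $(\mathcal P^t,\bar{\boldsymbol\mu})$, so

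$$v_j(\mathcal P^t,\boldsymbol\mu^t)+v_j(\mathcal P^{t+1},\boldsymbol\nu)\le2v_j(\mathcal P^t,\bar{\boldsymbol\mu}).$$

If the round rejects and $j=j_t$, use $E^t$ as the first ellipsoid. Its center lies outside $\mathcal P^{t+1}$, and hence outside the second ellipsoid. The inequality then holds with slack at least $\ln(0.99\cdot9/8)>1/10$. By Eq. (6), this slack times the weight $25s2^{-j_t}$ is at least $g_t$.

Sum over $j$ and use $\|\boldsymbol\mu^t\|_2^2+\|\boldsymbol\nu\|_2^2=2\|\bar{\boldsymbol\mu}\|_2^2+\frac12\|\boldsymbol\nu-\boldsymbol\mu^t\|_2^2$ to obtain

$$G(\mathcal P^t,\boldsymbol\mu^t)+G(\mathcal P^{t+1},\boldsymbol\nu)\le2G(\mathcal P^t,\bar{\boldsymbol\mu})-\frac{s}{2m}\|\boldsymbol\nu-\boldsymbol\mu^t\|_2^2-g_t.$$

Bounding $G(\mathcal P^t,\bar{\boldsymbol\mu})$ by Eq. (4) gives

$$G(\mathcal P^{t+1},\boldsymbol\nu)\le G(\mathcal P^t,\boldsymbol\mu^t)+\mathbf u^t\cdot(\boldsymbol\nu-\boldsymbol\mu^t)+\frac{s}{2t^2}-\frac{s}{2m}\|\boldsymbol\nu-\boldsymbol\mu^t\|_2^2-g_t.$$

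Finally, Eq. (1) and its equality case give

$$\begin{aligned}
\boldsymbol\theta^t\cdot\boldsymbol\nu-R(\boldsymbol\nu)&\le C(\boldsymbol\theta^t+\mathbf u^t)-\mathbf u^t\cdot\boldsymbol\nu\\
&=V_t+\boldsymbol\theta^{t-1}\cdot\boldsymbol\mu^t-R(\boldsymbol\mu^t)-\mathbf u^t\cdot(\boldsymbol\nu-\boldsymbol\mu^t).
\end{aligned}$$

Adding the last two displays proves Eq. (7). □

For $t<T$, let $\Delta^t\ge0$ now denote the slack in Eq. (7) at $\boldsymbol\nu=\boldsymbol\mu^{t+1}$. This is the gain from re-optimization beyond the part we reserve for maintaining feasibility.

THEOREM 3.5. *Assume (A1)–(A3), and let $q\ge1$ be an integer. Algorithm 1 makes at most $q$ calls per trade, and every posted price is $\boldsymbol\pi^0$ or a point accepted by the generator. With a separation oracle, every posted price lies in $\tilde{\mathcal M}$. For every generator, sequence of orders and outcome $\omega$, the loss is at most*

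$$D(\boldsymbol\phi(\omega)\|\boldsymbol\theta^0)+\Gamma-\sum_{t<T}\Delta^t,\qquad\text{where}\quad\Gamma=\frac{51\,Sd}{q}\ln\frac{2048\,mq}{\rho}.$$

PROOF. The claims about calls and prices follow from Lemma 3.3 and Step 4. For the loss, set $\boldsymbol\mu^{T+1}=\boldsymbol\phi(\omega)\in\mathcal P^{T+1}$ and write

$$W=\sum_{t=1}^T\|\boldsymbol\mu^{t+1}-\boldsymbol\mu^t\|_2^2,\qquad Y=\sum_{t\text{ rejects}}\sqrt{\lambda_t},\qquad\zeta_t=\|\boldsymbol\mu^t-\boldsymbol\pi^t\|_\infty.$$

*Loss at internal prices.* By Eqs. (1) and (3),

$$F^1(\boldsymbol\mu^1)\le C(\boldsymbol\theta^0),\qquad F^{T+1}(\boldsymbol\phi(\omega))\ge\boldsymbol\theta^T\cdot\boldsymbol\phi(\omega)-R(\boldsymbol\phi(\omega))-\Gamma_0.$$

Summing Eq. (7) at $\boldsymbol\nu=\boldsymbol\mu^{t+1}$, and using $\sum_tt^{-2}<2$, yields

$$(\boldsymbol\theta^T-\boldsymbol\theta^0)\cdot\boldsymbol\phi(\omega)-\sum_tV_t\le D(\boldsymbol\phi(\omega)\|\boldsymbol\theta^0)+\Gamma_0+s-\frac{sW}{2m}-\frac{5sY}{2}-\sum_{t<T}\Delta^t. \tag{8}$$

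The actual payment in a trading round is $V_t-(\boldsymbol\mu^t-\boldsymbol\pi^t)\cdot\boldsymbol\delta^t\ge V_t-S\zeta_t$. It remains to bound the shortfalls $S\zeta_t$.

*Trades in rejecting rounds.* Here $S\zeta_t\le S\lambda_t$, which is at most the credit just before it is reset. Each unit of credit is used at most once, so these shortfalls total at most $2sY$.

*Trades in accepting rounds.* Here $\zeta_t\le\lambda_t^2/(8mq)$ by Eq. (6), and in particular $\zeta_t\le\lambda_t/2$. In rejecting rounds, $\zeta_t\le\lambda_t$. We have $\lambda_1=1$, and the triangle inequality gives

$$\lambda_{t+1}^2\le2\zeta_t^2+2\|\boldsymbol\mu^{t+1}-\boldsymbol\mu^t\|_2^2+(t+1)^{-2}\qquad(t<T).$$

Let $X$ and $Z$ be the sums of $\lambda_t^2$ over accepting and rejecting rounds, respectively. Summing gives $X+Z\le2+X/2+2Z+2W$. Since $Z\le Y$, we get $X\le4+2Y+4W$. These shortfalls therefore total at most

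$$\frac{sX}{8m}\le\frac s2+\frac{sY}{4}+\frac{sW}{2m}.$$

Add both totals to Eq. (8). The terms in $W$ cancel, and the coefficient of $Y$ remains negative. The remaining constant is $\Gamma_0+3s/2\le\Gamma$. □

Slippage is nonnegative, so with a separation oracle every bundle costs at least $\min_{\boldsymbol\nu\in\tilde{\mathcal M}}\boldsymbol\delta\cdot\boldsymbol\nu$. The constraints therefore cannot certify a riskless profit on any order. If $\tilde{\mathcal M}=\mathcal M$, no order has a riskless profit.

This guarantee concerns individual orders. The market maker is path dependent, and we do not exclude a sure profit from a sequence of orders. The proof does apply with any point of $\tilde{\mathcal M}$ in place of $\boldsymbol\phi(\omega)$. When $\boldsymbol p(\boldsymbol\theta^0)\in\mathcal M$, using that point shows that all traders together can lock in at most $\Gamma$ over the life of the market.

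### 3.5. Online convex optimization

The proofs use only four facts about norms: the norms on prices and orders are dual, the price norm is at most the Euclidean norm, $\mathcal P^1$ has diameter at most 1 in the price norm, and $\|\boldsymbol\mu\|_2^2\le m$ on $\mathcal P^1$. All four hold if both norms are Euclidean and $\mathcal P^1$ is the ball of radius $1/2$ about the origin.

COROLLARY 3.6. *Let $\mathcal X\subset\mathbb R^d$ be closed and convex, contained in a known ball of radius $r$, and containing some ball of radius $r/\kappa$. Suppose one point of $\mathcal X$ is known. For $T$ convex losses with subgradients of Euclidean norm at most $L$, a deterministic learner can play in $\mathcal X$, make one separation call per round, and have regret at most*

$$Lr\sqrt T+102\,Lrd\ln(2048\,d\kappa).$$

PROOF. Rescale so that the outer ball is $\mathcal P^1$. Then $\rho\ge1/\kappa$, and subgradients have norm at most $S=2Lr$. Let the outcomes be the points of $\mathcal X$, and take $q=1$, $\boldsymbol\theta^0=\mathbf 0$ and $C(\boldsymbol\theta)=\beta\|\boldsymbol\theta\|_2^2/2$. Play $\boldsymbol\pi^t$, and let $-\boldsymbol\delta^t$ be a subgradient of the loss there.

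The regret against $\boldsymbol\nu$ is at most $\sum_t\boldsymbol\delta^t\cdot(\boldsymbol\nu-\boldsymbol\pi^t)$, which is the market maker's loss plus the total slippage. This is at most $1/(8\beta)+\Gamma+\beta S^2T/2$. Choose $\beta=1/(2S\sqrt T)$. □

## 4. CONJUNCTION MARKET

In the conjunction market of Dudík et al. [2012], $\Omega=\{0,1\}^n$ and the securities are conjunctions and disjunctions of literals. They come in groups $g$ of size two or four, each partitioning $\Omega$ into nonempty events. We fix a list of groups in advance. Each runs Hanson's [2003] logarithmic market scoring rule (LMSR), so

$$C(\boldsymbol\theta)=B\sum_g\ln\sum_{i\in g}e^{\theta_i/B}.$$

The conjugate is $R(\boldsymbol\mu)=B\sum_i\mu_i\ln\mu_i$ on the product of the groups' simplices. At prices $\boldsymbol\mu$, a bundle costs

$$Q(\boldsymbol\mu,\boldsymbol\delta)=B\sum_g\ln\Big(1+\sum_{i\in g}\mu_i\big(e^{\delta_i/B}-1\big)\Big).$$

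### 4.1. Initialization

Let $\boldsymbol\pi^0$ and $\Sigma$ be the mean and covariance of $\boldsymbol\phi(\omega)$ for uniform $\omega$. Both can be computed in polynomial time: disjunctions are complements of conjunctions, and two conjunctions intersect in a conjunction or the empty set. The affine hull of $\mathcal M$ is $\boldsymbol\pi^0+\operatorname{range}\Sigma$. Let $\mathcal P^1$ be its intersection with $[0,1]^m$.

Then (A2) holds. No security is identically zero, so relative interior points of $\tilde{\mathcal M}$ have positive coordinates. This gives (A3).

LEMMA 4.1. *If the payoffs are binary and $\dim\mathcal M=\dim\mathcal P^1=d$, then $\rho\ge d^{-2}$.*

PROOF. Project onto $d$ coordinates that determine the others on the affine hull. Volume ratios are preserved, and the image of $\mathcal P^1$ has volume at most 1. The image of $\mathcal M$ contains a nondegenerate simplex with integer vertices, so its volume is at least $1/d!\ge d^{-d}$. Every $d$-dimensional convex body contains an ellipsoid with at least $d^{-d}$ of its volume [John 1948]. □

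### 4.2. Pricing and loss

In this market we can retain the LMSR formula exactly.

COROLLARY 4.2. *Suppose orders satisfy $\|\boldsymbol\delta\|_1\le B$. Run Algorithm 1 with $S=3B$, charging $Q(\boldsymbol\pi^t,\boldsymbol\delta^t)$ in place of Eq. (5). The guarantees on calls and posted prices in Thm. 3.5 hold, and the loss is at most*

$$D(\boldsymbol\phi(\omega)\|\boldsymbol\theta^0)+\frac{153\,Bd}{q}\ln(2048\,m^3q).$$

*For $\boldsymbol\theta^0=\mathbf 0$ and $0<\epsilon\le1$, some $q=O(\epsilon^{-1}\ln(m/\epsilon))$ gives loss at most $(1+\epsilon)D(\boldsymbol\phi(\omega)\|\mathbf 0)$.*

PROOF. Let $\delta^+$ and $\delta^-$ be the largest positive and negative parts of the entries of $\boldsymbol\delta$, so that $\delta^++\delta^-\le B$. On the product of simplices, for $i\in g$,

$$\left|\frac{\partial Q}{\partial\mu_i}\right|=\frac{B|e^{\delta_i/B}-1|}{\sum_{i'\in g}\mu_{i'}e^{\delta_{i'}/B}}\le|\delta_i|\,e^{(\delta^++\delta^-)/B}\le3|\delta_i|.$$

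Since $V_t=Q(\boldsymbol\mu^t,\boldsymbol\delta^t)$, the payment is at least $V_t-S\zeta_t$. The proof of Thm. 3.5 uses nothing else about payments, so the first bound follows from Lemma 4.1. For the second, use $d\le m$ and $D(\boldsymbol\phi(\omega)\|\mathbf 0)=B\sum_g\ln|g|=(Bm\ln2)/2$. □

Dudík et al. separate local consistency and spanning-tree constraints exactly, and search approximately for clique constraints. With their routines as the generator, every posted price satisfies all constraints of the first two kinds. It is also either the realizable point $\boldsymbol\pi^0$ or a point at which the clique search found no violation.

### 4.3. Running time

THEOREM 4.3. *In the conjunction market with rational data, round $t$ can be performed with one generator call and additional time polynomial in $m$, $t$, and the bit length of the inputs, orders and generated constraints.*

PROOF. We use the polynomial-time solvability of explicit convex programs by the ellipsoid method [Grötschel et al. 1988]. In rational coordinates on the affine hull, the ellipsoid $\mathbf c+M\mathbb B$ satisfies a constraint exactly when $\mathbf a\cdot\mathbf c-\|M\mathbf a\|_2\ge b$. This condition is convex in $(\mathbf c,M)$, and $\ln\det M$ is concave. Step 3 is such a program, with $j_t\le\log_4t$.

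For Step 1, the bounds on $v_j$ show that the tail of Eq. (2) decays geometrically. Maximizing $F^t$ to additive error $\beta$ is therefore a convex program in $\boldsymbol\mu$ and polynomially many ellipsoids. Its feasible set is bounded and contains a ball on which the objective is bounded below, with all these bounds of polynomial bit length. It can be solved in time polynomial in the data and $\ln(1/\beta)$.

It remains to obtain Eq. (4) from an approximate maximizer. For positive $\boldsymbol\mu\in\mathcal P^t$, define $\mathbf u$ implicitly by $u_i=B\ln\mu_i-\theta_i^{t-1}$. Then $\boldsymbol p(\boldsymbol\theta^{t-1}+\mathbf u)=\boldsymbol\mu$, and Eq. (4) is equivalent to

$$F^t(\boldsymbol\nu)+B\sum_i\nu_i\ln\frac{\nu_i}{\mu_i}\le F^t(\boldsymbol\mu)+\frac{s}{4t^2}\qquad(\boldsymbol\nu\in\mathcal P^t). \tag{9}$$

At the exact maximizer $\boldsymbol\mu^*$, this holds without the last term. Indeed, the offset from Lemma 3.2 differs from this $\mathbf u$ only by a constant within each group.

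The range of $F^t$ on $\mathcal P^t$ is at most $\Lambda=\|\boldsymbol\theta^{t-1}\|_1+Bm+\Gamma_0$. Choose a rational $\xi\in(0,1/2]$ of polynomial bit length with

$$\xi(s+\Lambda+2Bm)\le\frac{s}{4t^2}.$$

Find $\boldsymbol\mu'\in\mathcal P^t$ within $\beta=s\xi^2/m^3$ of optimal. The quadratic term of $G$ gives $\|\boldsymbol\mu'-\boldsymbol\mu^*\|_2\le\xi/m$. By linear programming, find $\mathbf y\in\mathcal P^t$ with every $y_i\ge1/m$. An average of $m$ suitable payoff vectors shows that one exists.

Set $\boldsymbol\mu=(1-\xi)\boldsymbol\mu'+\xi\mathbf y$. Then $\boldsymbol\mu\ge(1-\xi)\boldsymbol\mu^*$ coordinatewise. Replacing $\boldsymbol\mu^*$ by $\boldsymbol\mu$ raises the left side of Eq. (9) by at most $2Bm\xi$. By concavity, it lowers the right side by at most $\beta+\xi\Lambda$. The choice of $\xi$ now gives Eq. (9). □

## 5. A LOWER BOUND

We next show that the order of $\Gamma$ cannot be improved in general by more than its logarithm, even after exponentially many preliminary calls. The oracle discloses a hidden vector a few bits at a time, as in classical feasibility lower bounds [Nemirovski and Yudin 1983]. We hide exponentially many vectors and let the trader choose which one matters.

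THEOREM 5.1. *Let $m$ be even, $1\le q\le m/16$ and $S\le Bm/4$. There is a family of markets with $m$ binary securities and separation oracles, with $\mathcal P^1=[0,1]^m$, $\boldsymbol\pi^0=\frac12\mathbf 1$ and $\rho\ge1/(2\sqrt m)$, for which the following holds. Suppose a possibly randomized market maker*

- *makes at most $e^{m/16}$ calls before opening and $q$ calls per trade;*
- *always posts a price $\boldsymbol\pi\in\tilde{\mathcal M}$; and*
- *sells any bundle with $\|\boldsymbol\delta\|_1\le S$ for at most $\boldsymbol\pi\cdot\boldsymbol\delta+\|\boldsymbol\delta\|_2^2/(8B)$.*

*Then for some market in the family, some sequence of orders and some outcome, it loses at least $Sm/(512q)$ with probability at least $1/2$.*

PROOF. Let $k=m/2$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of $\{0,1\}^k$. Greedy selection therefore gives a set $\mathcal A$ of at least $e^{k/8}$ strings at pairwise distance at least $k/4$.

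For each $a\in\mathcal A$, draw $z^a\in\{0,1\}^k$ uniformly and independently. The payoff vectors are the pairs $(a,z^a)$. For a price vector $(x,y)\in[0,1]^k\times[0,1]^k$, impose

$$|y_i-z_i^a|\le\frac4k\|x-a\|_1\qquad(a\in\mathcal A,\ 1\le i\le k). \tag{10}$$

These constraints are linear on the cube and hold at every payoff vector. They also hold whenever $x\in[1/4,3/4]^k$. Thus $\tilde{\mathcal M}$ contains the ball of radius $1/4$ about $\boldsymbol\pi^0$. That ball contains a cube of side $1/(2\sqrt m)$, which gives the bound on $\rho$.

The oracle scans the constraints in a fixed order and returns the first violation. We may defer drawing $z_i^a$ until a scan reaches its constraint and at least one value of the bit would cause a violation. Each draw ends the scan with probability at least $1/2$. So each call draws at most two bits in expectation, and undrawn bits are independent of everything the market maker has seen.

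If $\|x-a\|_1<k/8$, Eq. (10) requires $|y_i-z_i^a|<1/2$ for every $i$. Posting such a price while a bit of $z^a$ is undrawn would violate feasibility with positive probability. Hence $\|x-a\|_1\ge k/8$ until all bits of $z^a$ have been drawn.

After the preliminary calls, choose $a\in\mathcal A$ uniformly. Buy the bundle $\boldsymbol\delta=\frac Sk(2a-\mathbf 1,\mathbf 0)$ a total of $N=\lfloor k/(8q)\rfloor$ times. The expected number of drawn bits of $z^a$ is at most $2+2qN\le k/2$. With probability at least $1/2$, some bit remains undrawn. In that event, under outcome $(a,z^a)$, each trade earns at least

$$\frac Sk\|x-a\|_1-\frac{S^2}{8Bk}\ge\frac S8-\frac S{16}=\frac S{16}.$$

Since $N\ge k/(16q)$, the loss is at least $Sm/(512q)$. Averaging fixes the market and the string $a$. □

For $C(\boldsymbol\theta)=B\sum_i\ln(1+e^{\theta_i/B})$, slippage is at most $\|\boldsymbol\delta\|_2^2/(8B)$. Algorithm 1 with this cost and $\boldsymbol\theta^0=\mathbf 0$ meets all three conditions. On this family it loses at most $Bm\ln2+O((Sm/q)\log m)$.

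## 6. CONCLUSIONS

Under (A1)–(A3), a market maker can keep every posted price feasible with a single separation call per trade. The additional subsidy is independent of the number of trades and inversely proportional, up to a logarithm, to the number of calls allowed. In general this dependence cannot be improved.

The saving is in constraint generation. Each round still solves a convex program that costs more than a gradient step, our constants are large, and we have not tested the method on trading data. Natural next steps are to replace the inscribed ellipsoids by a barrier that is cheaper to update, and to allow securities to be added during trading.
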